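\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\one}{\mathbf{1}}

\title{Conformal Safety Regions with Finite-Sample Conditional Error Control under Adaptive Scaling and Label Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conformal safety region of Carlevaro, Alamo, Dabbene and Mongelli is a level set of a scalable classifier, built so that a new point is both inside it and unsafe with probability at most $\eps$. Yet almost all of the points inside it may be unsafe. We give a level set, in closed form and computed from the calibration data alone, in which the expected fraction of unsafe test points is at most $\eps$. This holds for every number of test points and requires only exchangeability. The guarantee survives refitting the classifier on the calibration points that leave the region, and it changes by a sharp, explicit amount when the class proportions drift. Our region is the largest that any universally valid rule based on the two label counts can return. Under mild conditions on i.i.d.\ data it leaves only $O(1/n)$ of the error level unused, and its mean squared deviation from $\eps$ attains the local asymptotic minimax bound. The results extend to multi-class and multi-label problems. The main tool is a supermartingale on the two-by-two table of calibration and test counts.
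\end{abstract}

\section{Introduction}

\subsection{Context}

Conformal prediction \cite{vovk} equips any trained model with a finite-sample guarantee. Carlevaro et al.\ \cite{source} carried this guarantee over to the input space. Their main theorem shows that, for a scalable classifier \cite{psr}, the inputs whose conformal set is the safe label alone form a level set $\cS_\eps$, up to its boundary. They deduce that
\begin{equation}\label{eq:joint}
\Pr\{y=-1\text{ and }x\in\cS_\eps\}\le\eps .
\end{equation}
They leave open whether the safe label can be guaranteed probability $1-\eps$ \emph{within} the region, and how to treat multi-class and multi-label problems. Their later work \cite{sdr} studies safe decision regions for exponential families.

The error within an accepted region has a large literature under the name of selective risk. For i.i.d.\ data it can be bounded with high confidence \cite{geifman,ltt,yu}, through confidence bounds whose margin is of order $n^{-1/2}$ for $n$ calibration points. Angelopoulos \cite{nonmono} treats a plug-in threshold under exchangeability, with a stability term that depends on the distribution. Wang et al.\ \cite{lec} calibrate with a slightly stricter form of the inequality \eqref{eq:cert} used below; we discuss their guarantee in Remark~\ref{rem:pooled}.

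A second line of work controls the false discovery rate (FDR) \cite{bh} on a batch of test points. Examples are Rava et al.\ \cite{fasi}, conformal selection \cite{jin}, and its versions for interactive analysis \cite{acs}, bounded losses \cite{score} and prevalence shift \cite{choi}. Their thresholds depend on the batch, so they do not define a region that can be deployed in advance. The online version in \cite{arc} spreads the error level over time with summable weights. Closest to our aim is the work of Solomon et al.\ \cite{solomon}. They prove finite-sample control of the false coverage rate for informative prediction sets, and their framework includes an online algorithm that reduces to a threshold for classification with abstention.

\subsection{Contribution}

Call a region \emph{certified} if it contains $K$ unsafe and $J$ safe calibration points with $(K+1)/(K+J+1)\le\eps$. We show that the largest certified level set $D$ satisfies
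\begin{equation}\label{eq:goal}
\E\left[\frac{\#\{\text{unsafe test points in }D\}}{\max\{1,\#\{\text{test points in }D\}\}}\right]\le\eps
\end{equation}
for every number $m$ of test points, assuming only that the $n+m$ points are exchangeable. For $m=1$ this is the bound \eqref{eq:joint}. For i.i.d.\ data and $m\to\infty$ it says that the safe label has probability at least $1-\eps$ within $D$, on average over the calibration set. The region $\cS_\eps$ does not have this property (Example~\ref{ex:fail}), but it acquires it after a simple trimming.

Theorem~\ref{thm:main} proves more than \eqref{eq:goal}. The region may be shaped by many classifiers, refitted on the calibration points as these are expelled. The test labels may be dependent and may drift. Among rules based on the two counts, certification is necessary as well as sufficient. Theorem~\ref{thm:eff} shows that validity costs $O(1/n)$ in the mean error and nothing in its asymptotic variance. Corollary~\ref{cor:loss} covers all bounded losses.

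We claim no priority for the bare existence of a valid test-independent threshold for one fixed classifier, where our results may overlap with \cite[Theorem~4.1]{solomon}. To our knowledge the results of the preceding paragraph are new for regions fixed before testing.

Our proof descends from the reverse martingale method for the FDR \cite{sts,barber,weinstein,mary}, and the idea of adapting to discarded data comes from \cite{adapt,acs}. The classical martingales follow the unsafe points only, because the denominator in \eqref{eq:goal} is observed. Here it is not observed, and one sample must account for both numerator and denominator. The function $\Phi$ of Section~\ref{sec:coverage} is designed for this purpose.

Section~\ref{sec:back} fixes the notation. Section~\ref{sec:main} constructs the regions and proves the two theorems, and Section~\ref{sec:app} gives applications.

\section{Background: Scalable Classifiers and Conformal Safety Regions}\label{sec:back}

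\subsection{Scalable Classifiers}

Inputs lie in a Borel subset $\X$ of a Euclidean space, and labels are $+1$ (safe) or $-1$ (unsafe). A scalable classifier predicts $+1$ when $f_\theta(x,\rho)<0$. For each $x$, the map $\rho\mapsto f_\theta(x,\rho)$ is continuous and strictly increasing, and it has a root $\bar\rho(x)\in\R$. The level sets are
\[
\cS(\rho)=\{x:f_\theta(x,\rho)<0\}=\{x:\bar\rho(x)>\rho\},\qquad \cS(-\infty)=\X,\quad \cS(+\infty)=\varnothing .
\]
Every function $g:\X\to\R$ is the root function of a scalable classifier, namely $\rho-g(x)$. All sets and functions are assumed measurable. The training data are regarded as fixed.

\subsection{Conformal Safety Regions and Their Errors}

Let $z_i=(x_i,y_i)$. The calibration set is $\mathcal Z_c=(z_1,\dots,z_n)$ and the test points are $z_{n+1},\dots,z_{n+m}$, with $n,m\ge1$. Fix $\eps\in(0,1)$.

The score of \cite{source} is $s(x,y)=-y\bar\rho(x)$. Let $s_\eps$ be the $\nu$-th smallest calibration score, where $\nu=\lceil(n+1)(1-\eps)\rceil$; whenever $s_\eps$ is mentioned we assume $\nu\le n$. The conformal safety region and its analytical form are\footnote{Equality of the two sets is stated in \cite{source} for $s_\eps\le0$. The display shows that it holds for $s_\eps\ge0$, and that otherwise the sets differ by $\{\bar\rho=|s_\eps|\}$.}
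\[
\Sigma_\eps=\{x:-\bar\rho(x)\le s_\eps,\ \bar\rho(x)>s_\eps\}\ \supseteq\ \cS_\eps=\cS(|s_\eps|).
\]

For a region $D\subseteq\X$ we count the points with $x_i\in D$ as follows:
\[
\begin{array}{l|cc}
 & \text{unsafe} & \text{safe}\\ \hline
\text{calibration} & K(D) & J(D)\\
\text{test} & V(D) & T(D)
\end{array}
\]
The counts for $D=\X$ are written $K_0,J_0,V_0,T_0$. With the convention $0/0=0$, put
\[
\err_m(D)=\frac{V(D)}{V(D)+T(D)} .
\]
For i.i.d.\ data and a fixed region $D$, put $\pi(D)=\Pr\{x\in D\}$ and $R(D)=\Pr\{y=-1\mid x\in D\}$, with $R(D)=0$ if $\pi(D)=0$. If $D$ is computed from $\mathcal Z_c$, these are random variables. Conditioning on which test points fall in $D$ gives
\begin{equation}\label{eq:iid}
\E[\err_m(D)\mid D]=R(D)\bigl(1-(1-\pi(D))^m\bigr)\ \uparrow\ R(D)\qquad(m\to\infty).
\end{equation}

\begin{example}\label{ex:fail}
Let $\bar\rho(x)$ be uniform on $(0,1)$, and let $y$ be independent of $x$ with $\Pr\{y=-1\}=p$. Then $|s_\eps|<1$, so $\pi(\cS_\eps)>0$ and $R(\cS_\eps)=p$. Thus \eqref{eq:joint} holds while $\E\,\err_m(\cS_\eps)\to p$, which can be arbitrarily close to one.
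\end{example}

We call the sample \emph{class-wise exchangeable} if, given all $n+m$ labels, the law of the inputs is invariant under every permutation of the indices that preserves the labels. Exchangeable samples have this property. It places no restriction on the law of the labels.

\section{Notion of Certified Region and Conditional Error Coverage}\label{sec:main}

We first define the region and find its analytical form. We then place it in a larger class of adaptive constructions and prove the guarantee for the whole class.

\subsection{Conditional Safety Regions and Their Analytical Form}

Throughout, $c=\eps/(1-\eps)$.

\begin{definition}[Conditional Safety Region]
A region $D$ is \emph{certified} if
\begin{equation}\label{eq:cert}
\frac{K(D)+1}{K(D)+J(D)+1}\le\eps,\qquad\text{equivalently}\qquad K(D)+1\le cJ(D).
\end{equation}
The \emph{conditional safety region} $\Gamma_\eps$ is the union of all certified level sets.
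\end{definition}

The definition has a conformal reading. Append $x$ to the calibration set with the unsafe label. Then $x\in\Gamma_\eps$ exactly when some level set containing $x$ still has at most a fraction $\eps$ of unsafe points.

\begin{proposition}\label{prop:form}
Let $\rho_{(1)}\ge\dots\ge\rho_{(K_0)}$ be the values of $\bar\rho$ at the unsafe calibration points, and set $\rho_{(0)}=+\infty$ and $\rho_{(K_0+1)}=-\infty$. Define
\begin{equation}\label{eq:rhostar}
k^*=\max\bigl\{0\le k\le K_0+1:\ k\le cJ(\cS(\rho_{(k)}))\bigr\},\qquad \rho^*=\rho_{(k^*)} .
\end{equation}
Then $\rho^*$ is the smallest $\rho$ for which $\cS(\rho)$ is certified, or $+\infty$ if there is none. Hence $\Gamma_\eps=\cS(\rho^*)$.
\end{proposition}

\begin{proof}
If $k^*\ge1$, then $\cS(\rho^*)$ contains at most $k^*-1$ unsafe calibration points, so it is certified. Conversely, let $\cS(\rho)$ be certified and put $k=K(\cS(\rho))+1$. Then $\rho_{(k)}\le\rho$, so $k\le cJ(\cS(\rho))\le cJ(\cS(\rho_{(k)}))$. Therefore $k^*\ge k\ge1$ and $\rho^*\le\rho$.
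\end{proof}

\begin{example}
Take $\eps=1/5$, so that $c=1/4$. Suppose that the calibration labels, in order of strictly decreasing $\bar\rho$, are
\[
+,\ +,\ -,\ +,\ +,\ +,\ +,\ +,\ +,\ -,\ +,\ -.
\]
The safe counts in \eqref{eq:rhostar} are $2,8,9,9$ for $k=1,2,3,4$. So $k^*=2$, and $\Gamma_\eps$ consists of all inputs ranked strictly above the tenth point. No level set with fewer calibration points is certified: the condition is not monotone in $\rho$.
\end{example}

\subsection{Adaptive Scaling}

One can reach $\Gamma_\eps$ by starting from $\X$ and raising the scale until \eqref{eq:cert} holds. The next definition allows the classifier to change along the way.

\begin{definition}[Shrinking Procedure]\label{def:shrink}
A \emph{shrinking procedure} builds regions $\X=D_0\supseteq D_1\supseteq\cdots$ and ends within a fixed finite number of rounds. Its \emph{record} at round $l$ lists, for each $l'\le l$, the counts $K(D_{l'})$ and $J(D_{l'})$ and the multiset of labelled calibration points outside $D_{l'}$. As a function of the record, and possibly of an independent random seed, it takes one of three actions.
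\begin{enumerate}[(a)]
\item It returns $D_l$. This is allowed only if $D_l$ is certified.
\item It returns $\varnothing$.
\item It chooses a scalable classifier with root function $g_l$ and a cap $\gamma_l\in\R\cup\{+\infty\}$, and sets
\[
\rho_l=\min\bigl(\{\gamma_l\}\cup\{g_l(x_i):i\le n,\ x_i\in D_l\}\bigr),\qquad D_{l+1}=D_l\cap\{g_l>\rho_l\}.
\]
\end{enumerate}
\end{definition}

In (c) the scale rises until it meets the cap or a calibration point is expelled. Expelled points may be used in any way, for example to refit the model or to change its kernel.

\begin{proposition}\label{prop:examples}
Each of the following regions, taken to be empty when no such level set exists, is the output of a shrinking procedure:
\begin{enumerate}[i)]
\item the largest level set whose counts $(K,J)$ lie in a given set of pairs that all satisfy \eqref{eq:cert}, and in particular $\Gamma_\eps$;
\item the largest certified level set $\cS(\rho)$ with $\rho\ge|s_\eps|$, which we denote by $\cS_\eps^\dagger$.
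\end{enumerate}
Moreover $\cS_\eps^\dagger\subseteq\cS_\eps\subseteq\Sigma_\eps$, and $\cS_\eps^\dagger=\cS_\eps$ whenever $\cS_\eps$ is certified.
\end{proposition}

\begin{proof}
In both cases take $g_l=\bar\rho$, and return $\varnothing$ once no calibration point is left. The counts of $\cS(\rho)$ are right-continuous step functions that change only at the values $\bar\rho(x_i)$, $i\le n$. For i), take $\gamma_l=+\infty$ and stop at the first admissible pair of counts.

For ii), let the cap be the smallest value $|\bar\rho(x_i)|$ above the current scale among the expelled points, or $+\infty$ if there is none. The procedure then visits the numbers $\bar\rho(x_i)$ and $|\bar\rho(x_i)|$ in increasing order, and $|s_\eps|$ is one of these numbers. It remains to check that the record at a visited scale $\rho$ determines whether $\rho\ge|s_\eps|$. This is clear if $\rho<0$. For $\rho\ge0$, the inequality holds exactly when at most $n-\nu$ scores exceed $\rho$ and at most $\nu-1$ scores are below $-\rho$. The scores of the expelled points are known. Inside $\cS(\rho)$, every unsafe point has score above $\rho$ and every safe point has score below $-\rho$. So the record determines both numbers. The last assertion is immediate.
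\end{proof}

\subsection{Conditional Error Coverage}\label{sec:coverage}

For integers $V,T\ge0$, let $h_0=0$ and $h_V(u)=1-(1-u)_+^V$ for $V\ge1$, $u\ge0$. Let $W_T$ be the minimum of $T$ independent uniform variables on $[0,1]$, with $W_0=1$. For $r\ge0$ define
\begin{equation}\label{eq:Phi}
\Phi(r,V,T)=\E\,h_V(rW_T)=\int_0^1 r\,h_V'(rw)(1-w)^T\,dw .
\end{equation}
Here $h_V'$ is the right derivative, equal to $V(1-u)^{V-1}\one\{u<1\}$ for $V\ge1$. The second expression follows from $\Pr\{W_T>w\}=(1-w)^T$ for $0\le w<1$.

The function $\Phi$ takes values in $[0,1]$ and vanishes if $r=0$ or $V=0$. It is nondecreasing in $r$ and $V$, and nonincreasing in $T$. Also, by \eqref{eq:Phi},
\begin{equation}\label{eq:one}
\Phi(1,V,T)=\frac{V}{V+T}.
\end{equation}
We attach to a table of counts the value
\[
M(K,J,V,T)=\Phi\Bigl(\frac{cJ}{K+1},V,T\Bigr).
\]
By \eqref{eq:cert} and \eqref{eq:one}, this value is at least $\err_m(D)$ on the table of a certified region $D$. The next result says that it does not increase on average when a random unsafe point, or a random safe point, is removed.

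\begin{proposition}\label{prop:step}
Write $M=M(K,J,V,T)$, and omit terms with a zero coefficient. Then
\begin{align}
K\bigl[M(K-1,J,V,T)-M\bigr]+V\bigl[M(K,J,V-1,T)-M\bigr]&\le0,\label{eq:bad}\\
J\bigl[M(K,J-1,V,T)-M\bigr]+T\bigl[M(K,J,V,T-1)-M\bigr]&\le0.\label{eq:good}
\end{align}
\end{proposition}

\begin{proof}
If $V=0$ or $J=0$, all terms vanish, so let $V,J\ge1$. Put $r=cJ/(K+1)$ and $d=\E[rW_T\,h_V'(rW_T)]\ge0$. We need three facts. Since $h_V$ is concave,
\begin{equation}\label{eq:f1}
\Phi((1+t)r,V,T)-\Phi(r,V,T)\le td\qquad(t\ge-1).
\end{equation}
Next, $V[h_V(u)-h_{V-1}(u)]\ge uh_V'(u)$. Indeed, the two sides are equal for $u<1$, and the right side is zero for $u\ge1$. Hence
\begin{equation}\label{eq:f2}
V\bigl[\Phi(r,V-1,T)-\Phi(r,V,T)\bigr]\le-d .
\end{equation}
Finally, for $T\ge1$ the density of $W_T$ is $T(1-w)^{T-1}$, so \eqref{eq:Phi} gives
\begin{equation}\label{eq:f3}
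T\bigl[\Phi(r,V,T-1)-\Phi(r,V,T)\bigr]=\int_0^1 rw\,h_V'(rw)\,T(1-w)^{T-1}\,dw=d .
\end{equation}

If $K\ge1$, lowering $K$ by one multiplies $r$ by $1+1/K$. By \eqref{eq:f1}, the first term of \eqref{eq:bad} is at most $d$, and this is trivially true if $K=0$. By \eqref{eq:f2}, the second term is at most $-d$.

Lowering $J$ by one multiplies $r$ by $1-1/J$, so the first term of \eqref{eq:good} is at most $-d$. The second term equals $d$ by \eqref{eq:f3} if $T\ge1$, and it is zero otherwise.
\end{proof}

\begin{proposition}\label{prop:super}
If the sample is class-wise exchangeable and $D$ is the output of a shrinking procedure, then
\[
\E[\err_m(D)\mid y_1,\dots,y_{n+m}]\le M(K_0,J_0,V_0,T_0).
\]
\end{proposition}

\begin{proof}
Fix the labels and the seed. The law of the sample is unchanged if we first draw it and then shuffle it by an independent, uniformly random, label-preserving permutation. Condition on the unshuffled points, which we call the pool. The only remaining randomness is the \emph{role}, calibration or test, of each pool point. The calibration points form a uniformly random subset of the pool with $K_0$ unsafe and $J_0$ safe members.

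We run the procedure by deleting pool points one at a time, revealing the role of a point when it is deleted. At the start of round $l$, the undeleted points will be exactly those in $D_l$. The record is then a function of the roles revealed so far. If action (c) is taken, sort the undeleted points by increasing $g_l$, breaking ties by pool index. Delete them in this order for as long as the next value of $g_l$ exceeds neither $\gamma_l$ nor the value of a calibration point already deleted in this round. This removes exactly the points with $g_l\le\rho_l$, and leaves those in $D_{l+1}$.

Thus the revealed roles determine whether the procedure ends before another deletion and, if it does not, which point is deleted next. Any assignment of roles that agrees with the revealed ones produces the same history. Given the history, the assignment is therefore uniform among those that agree with it.

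Let $(K,J,V,T)$ be the table of the undeleted points. It is determined by the history. If the next point is unsafe, it is a calibration point with conditional probability $K/(K+V)$. If it is safe, this probability is $J/(J+T)$. Let $M_t$ be the value of the table after $t$ deletions, held constant once the procedure has ended. By Proposition~\ref{prop:step}, $(M_t)_{0\le t\le n+m}$ is a supermartingale.

The output is either empty or a certified region with the final table. In both cases $\err_m(D)\le M_{n+m}$, and $\E M_{n+m}\le M_0$.
\end{proof}

It remains to average the initial value over the labels.

\begin{proposition}\label{prop:init}
Suppose that, for some $\omega>0$ and some constants $\lambda_B\ge0$,
\begin{equation}\label{eq:labels}
\Pr\{K_0=k,\ V_0=v\}=\lambda_{k+v}\,\omega^v\binom nk\binom mv\qquad(0\le k\le n,\ 0\le v\le m).
\end{equation}
Then $\E\,M(K_0,J_0,V_0,T_0)\le\omega c/(1+\omega c)$.
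\end{proposition}

\begin{proof}
For $V\ge1$ we have $h_V'\le V(1-h_{V-1})$. Inserting this in \eqref{eq:Phi} and using the density of $W_{T+1}$ gives
\begin{equation}\label{eq:swap}
\Phi(r,V,T)\le\frac{rV}{T+1}\bigl(1-\Phi(r,V-1,T+1)\bigr).
\end{equation}
Let $P(k,v)$ be the probability in \eqref{eq:labels}. Put $r_k=c(n-k)/(k+1)$ and $\phi(k,v)=\Phi(r_k,v,m-v)$. Then $\phi(k,v)=0$ if $v=0$ or $k=n$. In all other cases, \eqref{eq:labels} yields
\[
P(k,v)\,\frac{r_k\,v}{m-v+1}=\omega c\,P(k+1,v-1).
\]
Since $r_{k+1}\le r_k$ and $\Phi$ is nondecreasing in $r$, inequality \eqref{eq:swap} now gives
\[
P(k,v)\,\phi(k,v)\le\omega c\,P(k+1,v-1)\bigl(1-\phi(k+1,v-1)\bigr).
\]
Sum over $k<n$ and $v\ge1$. The map $(k,v)\mapsto(k+1,v-1)$ is injective and $\phi\le1$, so $\E\phi\le\omega c(1-\E\phi)$.
\end{proof}

These propositions combine into the main result.

\begin{theorem}[Analytical Form, Conditional Error Coverage and Maximality]\label{thm:main}
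Fix $\eps\in(0,1)$ and a scalable classifier. Let $D$ be the output of any shrinking procedure, for instance $\Gamma_\eps$ or $\cS_\eps^\dagger$.
\begin{enumerate}[i)]
\item $\Gamma_\eps=\cS(\rho^*)$, with $\rho^*$ given by \eqref{eq:rhostar}.
\item For all $n,m\ge1$, if $z_1,\dots,z_{n+m}$ are exchangeable, then $\E\,\err_m(D)\le\eps$.
\item Let the sample be class-wise exchangeable, and let $p,q\in(0,1)$. Suppose that the calibration labels are independent and unsafe with probability $p$. Suppose also that each test label, given all earlier labels, is unsafe with probability at most $q$. Then
\[
\E\,\err_m(D)\le\frac{\omega\eps}{1-\eps+\omega\eps},\qquad\text{where }\ \omega=\frac{q/(1-q)}{p/(1-p)} .
\]
\item For i.i.d.\ data,
\[
\E\,\frac{R(D)}{1-R(D)}\le\frac{\eps}{1-\eps},\qquad\text{and in particular}\qquad \E\,R(D)\le\eps .
\]
\item Let $A$ be a set of pairs of nonnegative integers other than $(0,0)$. Let $D_A$ be the largest level set with $(K,J)\in A$, or $\varnothing$ if there is none. Then $\E\,\err_m(D_A)\le\eps$ holds for all $n,m$ and all exchangeable samples if and only if every pair in $A$ satisfies \eqref{eq:cert}. In that case $D_A\subseteq\Gamma_\eps$.
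\end{enumerate}
\end{theorem}

\begin{proof}
Part i) is Proposition~\ref{prop:form}.

For ii), label sequences with the same number of unsafe labels are equally likely. So \eqref{eq:labels} holds with $\omega=1$. Apply Propositions~\ref{prop:super} and~\ref{prop:init}, and note that $c/(1+c)=\eps$.

For iii), generate the test labels in order from independent uniform variables. This shows that, given the calibration labels, $V_0$ is stochastically dominated by a binomial variable with parameters $m$ and $q$. The bound $\Phi(r_{K_0},V_0,m-V_0)$ of Proposition~\ref{prop:super} is nondecreasing in $V_0$. We may therefore replace $V_0$ by such a binomial variable, independent of $K_0$. Then \eqref{eq:labels} holds with the stated $\omega$, and Proposition~\ref{prop:init} applies.

For iv), let $p=\Pr\{y=-1\}$. If $p=0$, then $R(D)=0$. If $p=1$, nothing is certified and $D=\varnothing$. Otherwise fix $\omega>0$, and draw i.i.d.\ test points with the same class-conditional laws and the value of $q$ that corresponds to $\omega$. Under this test law, the conditional error of $D$ is $\omega R/(1-R+\omega R)$, where $R=R(D)$. Letting $m\to\infty$ in iii) and using \eqref{eq:iid}, we get
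\[
\E\,\frac{R}{1-R+\omega R}\le\frac{\eps}{1-\eps+\omega\eps}.
\]
Monotone convergence as $\omega\downarrow0$ gives the first inequality. The second follows from it by Jensen's inequality, or directly by taking $\omega=1$.

For v), sufficiency follows from ii) and Proposition~\ref{prop:examples}, and then $D_A\subseteq\Gamma_\eps$ by definition. For necessity, let $(k,j)\in A$ and take $n=k+j$ and $m=1$. Put $k+1$ unsafe and $j$ safe points in uniformly random order. Whenever the test point is unsafe, the counts of $\X$ are $(k,j)$, so $D_A=\X$. Hence $\E\,\err_1(D_A)=(k+1)/(k+j+1)$, which must be at most $\eps$.
\end{proof}

The last construction also shows that ii) can hold with equality for $m=1$ whenever $\eps(n+1)$ is an integer.

\begin{remark}[On the Meaning of Conditional Coverage]\label{rem:pooled}
Part iv) conditions on the region first and then averages over the calibration set, with an empty region counting as no error. One might ask instead for the pooled bound $\Pr\{y_{n+1}=-1\mid x_{n+1}\in D\}\le\eps$. No useful rule satisfies it for all distributions. If $y$ is independent of $x$ and unsafe with probability $p\in(\eps,1)$, the pooled error equals $p$ whenever it is defined. A valid rule must then return a null region almost surely. By absolute continuity, it does so under every i.i.d.\ law with the same input distribution. This obstruction is known \cite{storey,prefix}. It also shows that the pooled bound stated in \cite[Theorem~3.1]{lec} needs an assumption beyond exchangeability. Theorem~\ref{thm:main} supplies a guarantee that the calibration inequality of \cite{lec} does satisfy.
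\end{remark}

\subsection{Efficiency of Conditional Safety Regions}

We now show that $\Gamma_\eps$ does not owe its validity to being small or often empty. Let the data be i.i.d.\ with law $P$. Write $\pi(\rho)$, $R(\rho)$, $K(\rho)$ and $J(\rho)$ for the values at $\cS(\rho)$. Neither monotonicity nor differentiability of $R$ is assumed.

\begin{theorem}[Accuracy and Local Minimax Optimality]\label{thm:eff}
Suppose that $\bar\rho(x)$ has no atoms, that $\Pr\{y=-1\}>\eps$, and that $\mu=\pi(\rho_0)(\eps-R(\rho_0))>0$ for some $\rho_0$.
\begin{enumerate}[i)]
\item $\Pr\{\cS(\rho_0)\subseteq\Gamma_\eps\}\ge1-\exp\bigl(-2(n\mu-1)_+^2/n\bigr)$.
\item There is a constant $C$, not depending on $n$, such that
\[
\eps-\frac Cn\le\E\,R(\Gamma_\eps)\le\eps,\qquad \E\bigl(R(\Gamma_\eps)-\eps\bigr)^2\le\frac Cn .
\]
\item Suppose also that $|R(\rho)-\eps|$ is bounded away from zero outside every neighbourhood of some $\rho_\circ\in\R$. Put
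\[
\sigma^2=\frac{\eps(1-\eps)}{\pi(\rho_\circ)},\qquad
\psi=\frac{(\one\{y=-1\}-\eps)\,\one\{x\in\cS(\rho_\circ)\}}{\pi(\rho_\circ)},\qquad dP_\eta=(1+\eta\psi)\,dP
\]
for small $|\eta|$. For a scale $\hat\rho\in[-\infty,+\infty]$ computed from $\mathcal Z_c$, let $Q_n(\hat\rho,t)=n\,\E(R(\hat\rho)-\eps)^2$, with both $\E$ and $R$ taken under $P_{t/\sqrt n}$. Then $Q_n(\rho^*,t)\to\sigma^2$ for every $t\in\R$, whereas every sequence $\hat\rho_n$ satisfies
\[
\sup_{I\subset\R\text{ finite}}\ \liminf_{n\to\infty}\ \max_{t\in I}\ Q_n(\hat\rho_n,t)\ge\sigma^2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part i).} Put $Y(\rho)=\eps J(\rho)-(1-\eps)K(\rho)$. The set $\cS(\rho)$ is certified exactly when $Y(\rho)\ge1-\eps$. The variable $Y(\rho)$ is a sum of $n$ i.i.d.\ terms in $[\eps-1,\eps]$ with mean $\pi(\rho)(\eps-R(\rho))$. Apply Hoeffding's inequality at $\rho_0$.

\emph{Part ii).} The upper bound on the mean is Theorem~\ref{thm:main}\,iv). The function $R$ is continuous on $[-\infty,\rho_0]$ and $R(-\infty)>\eps$. After lowering $\rho_0$ if necessary, we may assume $0<R(\rho_0)<\eps$. Then $a=\pi R$ and $b=\pi(1-R)$ are bounded away from zero on $[-\infty,\rho_0]$.

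By Hoeffding's inequality at $\rho_0$ and at $-\infty$, the event $G=\{-\infty<\rho^*\le\rho_0\}$ fails with exponentially small probability. Almost surely there are no ties, so the upward jumps of $Y$ have size $1-\eps$. Since $\rho^*$ is the smallest certified scale, $0\le Y(\rho^*)\le2$ on $G$.

Let $\mathcal G_\rho$ be generated by the calibration labels and the events $\{\bar\rho(x_i)\le u\}$ for $u\le\rho$ and $i\le n$. An unsafe point that is in $\cS(\rho)$ is also in $\cS(\rho')$, $\rho'>\rho$, with conditional probability $a(\rho')/a(\rho)$. The same holds for safe points with $b$ in place of $a$. Therefore
\[
\alpha_\rho=\frac{K(\rho)}{na(\rho)}-1,\qquad \beta_\rho=\frac{J(\rho)}{nb(\rho)}-1
\]
are bounded, right-continuous, centred martingales on $[-\infty,\rho_0]$. By optional sampling, their values at any stopping time have mean zero. Their $L^4$ norms there are at most those at $\rho_0$, which are $O(n^{-1/2})$.

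Take the stopping time $\tau=\min\{\rho^*,\rho_0\}$. Put $\Delta=R(\tau)-\eps$ and $\zeta=Y(\tau)/(n\pi(\tau))$. The variable $\zeta$ is bounded, and it is $O(1/n)$ on $G$, so $\|\zeta\|_4=O(1/n)$. Expanding $\zeta=\eps(1-R(\tau))(1+\beta_\tau)-(1-\eps)R(\tau)(1+\alpha_\tau)$ gives the identity
\begin{equation}\label{eq:Delta}
\Delta=\eps(1-\eps)(\beta_\tau-\alpha_\tau)-\Delta\bigl((1-\eps)\alpha_\tau+\eps\beta_\tau\bigr)-\zeta .
\end{equation}
Since $|\Delta|\le1$, this shows that $\|\Delta\|_4=O(n^{-1/2})$. By the Cauchy--Schwarz inequality, the last two terms of \eqref{eq:Delta} are then $O(1/n)$ in $L^2$. The first term has mean zero, so $|\E\Delta|=O(1/n)$. As $R(\Gamma_\eps)-\eps=\Delta$ on $G$, part ii) follows.

\emph{Part iii), the limit.} Continuity forces $R(\rho_\circ)=\eps$ and $\rho_\circ<\rho_0$. Thus $\psi$ is bounded, with mean zero and variance $\sigma^2$. Under $P_{t/\sqrt n}$ the functions $a$, $b$ and $R$ converge uniformly to those of $P$, so the estimates of part ii) hold with constants independent of large $n$. In particular $\Delta\to0$, and hence $\tau\to\rho_\circ$, in probability.

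Put $N_\rho=\beta_\rho-\alpha_\rho$. A direct computation gives $n\E N_\rho^2=1/a(\rho)+1/b(\rho)$. Take $\rho_1<\rho_\circ<\rho_2<\rho_0$, and let $\tau'$ be $\tau$ clipped to $[\rho_1,\rho_2]$. Optional sampling gives
\[
\E N_{\rho_1}^2\le\E N_{\tau'}^2\le\E N_{\rho_2}^2 .
\]
The $L^4$ bounds and $\Pr\{\tau\ne\tau'\}\to0$ give $n|\E N_\tau^2-\E N_{\tau'}^2|\to0$. Letting $n\to\infty$ and then $\rho_1,\rho_2\to\rho_\circ$, we find that $n\E N_\tau^2\to1/(\eps(1-\eps)\pi(\rho_\circ))$. By \eqref{eq:Delta}, $Q_n(\rho^*,t)\to\sigma^2$.

\emph{Part iii), the lower bound.} Let $R_\eta$ be the conditional error under $P_\eta$. Let $\kappa(\rho)$ be the covariance of $\one\{y=-1\}$ and $\psi$ under $P$ given $x\in\cS(\rho)$, with $\kappa=0$ on null sets. Then $R_\eta=R+\eta\kappa+O(\eta^2)$ uniformly in $\rho$. The function $\kappa$ is bounded and continuous at $\rho_\circ$, and $\kappa(\rho_\circ)=\sigma^2$.

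Fix $t\in\R$ and $H>0$, and put $\ell_H(u)=\min\{u^2,H\}$. We claim that, uniformly in $\rho$,
\begin{equation}\label{eq:trunc}
\ell_H\bigl(\sqrt n\,(R_{t/\sqrt n}(\rho)-\eps)\bigr)-\ell_H\bigl(\sqrt n\,(R(\rho)-\eps)+t\sigma^2\bigr)\longrightarrow0 .
\end{equation}
Indeed, both terms equal $H$ unless $|R(\rho)-\eps|\le C'/\sqrt n$ for a suitable constant $C'$. On the remaining set of scales $\rho\to\rho_\circ$ uniformly, so $\kappa(\rho)\to\sigma^2$.

The family $(P_\eta)$ is differentiable in quadratic mean at $0$, with Fisher information $\sigma^2$. The local asymptotic minimax theorem \cite[Theorem~8.11]{vdv}, applied to the parameter $\sigma^2\eta$, states that every sequence of estimators $U_n$ satisfies
\[
\sup_{I\text{ finite}}\liminf_{n\to\infty}\max_{t\in I}\ \E_{t/\sqrt n}\,\ell_H\bigl(\sqrt n\,U_n-t\sigma^2\bigr)\ge\E\,\ell_H(\sigma Z),
\]
where $Z$ is standard normal. Take $U_n=\eps-R(\hat\rho_n)$, use \eqref{eq:trunc}, and let $H\to\infty$.
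\end{proof}

\begin{remark}[On the Price of Validity]
The lower bound in iii) covers every way of choosing a level set from the $n$ calibration points, whether or not it has any finite-sample guarantee. To first order, the guarantee of Theorem~\ref{thm:main} is therefore free. Part ii) also shows that the drift bound is sharp for every $\omega$. With i.i.d.\ test points that are unsafe with probability $q$, the convergence $R(\Gamma_\eps)\to\eps$ gives $\lim_{n\to\infty}\lim_{m\to\infty}\E\,\err_m(\Gamma_\eps)=\omega\eps/(1-\eps+\omega\eps)$.
\end{remark}

\section{Applications: Multi-class Labels, Multi-label Losses and Drifting Traffic}\label{sec:app}

Now let the labels be arbitrary, and let $L(x,y)\in[0,1]$ be the loss of a fixed predictor. Draw independent uniform variables $\xi_i$ on $(0,1)$, and declare $z_i$ unsafe when $\xi_i<L(z_i)$. For the multi-class zero-one loss this involves no randomness. For the normalized multi-label Hamming loss it amounts to checking one label chosen at random.

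\begin{corollary}\label{cor:loss}
Let $z_1,\dots,z_{n+m}$ be exchangeable, and let $D$ be the output of a shrinking procedure run with these binary labels. Then
\[
\E\left[\frac{\sum_{i>n}L(z_i)\,\one\{x_i\in D\}}{\max\{1,\sum_{i>n}\one\{x_i\in D\}\}}\right]\le\eps .
\]
\end{corollary}

\begin{proof}
The relabelled sample is exchangeable, and $D$ does not depend on $(\xi_i)_{i>n}$. Averaging $\err_m(D)$ over these variables gives the ratio above. Apply Theorem~\ref{thm:main}\,ii).
\end{proof}

Since Definition~\ref{def:shrink} permits a new classifier in each round, one may keep a separate scale for each predicted class and let the expelled points decide which scale to raise next. The next example shows that the rounding cannot simply be dropped.

\begin{example}
Take $\eps=1/2$ and replace $K$ and $J$ in \eqref{eq:cert} by the sums of $L$ and of $1-L$. The condition becomes $\sum_{i\le n}(1/2-L(z_i))\one\{x_i\in D\}\ge1/2$. Let $\bar\rho$ take two equally likely values. At the higher value let $L=1/2-2/n$, and at the lower one let $L$ be Bernoulli with mean $1/2+n^{-1/2}$.

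The smaller level set passes with probability at least $1-e^{-n/8}$. The whole space has mean loss $1/2+1/(2\sqrt n)-1/n$. By the central limit theorem, it passes with probability tending to $p_0=\Pr\{Z\ge\sqrt2\}$. The expected conditional loss of the largest passing set is therefore $1/2+(p_0/2+o(1))/\sqrt n$, which exceeds $\eps$ for large $n$.
\end{example}

Finally, consider the DNS tunnelling problem of \cite{source}, where $+1$ means that a tunnel is present and the region triggers an alarm. There \eqref{eq:joint} limits false alarms as a share of all traffic, while \eqref{eq:goal} limits them as a share of the alarms. Suppose that the traffic statistics of each class are stable, but that attacks come in bursts. Assume that the odds of legitimate traffic, given the earlier labels, never exceed three times their calibration value. By Theorem~\ref{thm:main}\,iii), an expected false alarm share of at most $5\%$ is guaranteed by taking $3c=1/19$. So it suffices to deploy the largest level set with $J\ge57(K+1)$, and the bound then holds over every fixed horizon. This is a calculation from the theorem; we report no experiments.

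\section{Conclusions}

A level set of a scalable classifier can carry a guarantee on the fraction of unsafe points inside it, under the same exchangeability assumption that gives the joint bound \eqref{eq:joint}. A single added unsafe count is the necessary and sufficient correction for rules based on the two label counts. The same correction covers adaptive refitting, bounded label drift after an explicit change of level, and bounded losses after rounding.

Two questions remain open. Our shrinking procedures see only the counts of the calibration points that remain inside the region, and we do not know how much more they could be allowed to see. It would also be useful to have a natural deterministic rule for fractional losses with the accuracy of Theorem~\ref{thm:eff}.

\end{document}
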